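\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.15cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[assumption]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Path}{\operatorname{Path}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries Optimal Dependence on the Smoothing Parameter in a Three-Term Framework for Nonconvex Finite Minimax Problems}
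\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the evaluation complexity of finding a point with gradient norm at most \(\eps\) for the hyperbolic smoothing, with parameter \(\tau\), of a nonconvex finite minimax problem.
Zhao's preconditioned three-term conjugate-gradient method has the iteration bound \(O(\tau^{-1}\eps^{-2})\), and we show that it can take \(\Omega(\tau^{-1})\) iterations.
We apply the same direction formula to linearized models whose proximal parameter is eventually almost squared after each evaluation.
The resulting method uses \(O(\eps^{-2})+\log_2\log_2(1/\tau)\) evaluations of the components and their gradients, and \(O(\eps^{-2}+\log(1/\tau))\) three-term iterations.
It requires neither compact sublevel sets nor any nondegeneracy condition.
A lower bound for all randomized algorithms matches the evaluation count, including the coefficient of the double logarithm.
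For the unsmoothed problem, we obtain matching bounds for approaching an \(\eps\)-Clarke-stationary point to any prescribed distance.
\end{abstract}

\section{Introduction}

The problem studied here is
\begin{equation}
\min_{x\in\R^n} f(x),
\qquad
f(x):=\max_{1\le i\le m}f_i(x),
\label{eq:minimax}
\end{equation}
with possibly nonconvex components whose gradients are \(L\)-Lipschitz.
Smoothing methods replace \(f\) by a differentiable approximation \cite{PRW2003}.
The hyperbolic approximation of Bagirov, Al Nuaimat and Sultanova \cite{Bagirov2013} is
\begin{equation}
\Phi_\tau(x,t)=t+\sum_{i=1}^m\phi_\tau(f_i(x)-t),
\qquad
\phi_\tau(r)=\frac{r+\sqrt{r^2+\tau^2}}2.
\label{eq:Phi}
\end{equation}
Its error is at most \(m\tau/2\), while its curvature can be of order \(1/\tau\).
It is therefore important to know how the cost of reaching
\begin{equation}
\norm{\nabla\Phi_\tau(x,t)}\le\eps
\label{eq:goal}
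\end{equation}
depends on \(\tau\).

Zhao \cite{Zhao2026} derived a majorizing metric for \(\Phi_\tau\) and combined it with three-term conjugate-gradient directions related to those of Narushima, Yabe and Ford \cite{NYF2011}.
On a compact initial sublevel set, that method attains \eqref{eq:goal} in \(O(M_\tau\Delta_\tau\eps^{-2})\) iterations, where \(\Delta_\tau\) is the initial gap and \(M_\tau\) is of order \(1/\tau\) \cite[Theorem~7.3 and Corollary~7.4]{Zhao2026}.
As Remark~7.5 of that paper points out, the step lengths are bounded below uniformly in \(\tau\), but the complexity estimate is not uniform.

The strongest related bounds come from convex composite optimization.
Cartis, Gould and Toint \cite{CGT2011} and Drusvyatskiy and Paquette \cite{DP2019} showed that \(O(\eps^{-2})\) linearizations make a model-based stationarity measure at most \(\eps\).
For the prox-linear method, this places the iterate within \(O(\eps/L)\) of a nearly stationary point, but the gradient at the iterate itself may remain large \cite[Section~4]{DP2019}.
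With first-order subproblem solvers, the bounds are of order \(\eps^{-3}\) up to logarithms \cite{DP2019,TJNO2019}.
Luo, Wang and Liu \cite{LWL2026} recently obtained \(O(\eps^{-3})\) for a decentralized method and a near-active-gradient measure.
Marumo, Okuno and Takeda \cite{MOT2022} control the true gradient of a smooth composite function.
Their bound multiplies \(\eps^{-2}\) by the square root of the outer curvature, and their local quadratic convergence requires a zero residual and quadratic growth.

Several of our tools are established.
The first stage of our method is the inexact prox-linear method \cite{DP2019}, and the inner solver is a barrier path-following scheme \cite{Nesterov2004}.
Geometrically increasing regularization was used to make gradients small by Allen-Zhu \cite{AllenZhu2018} and by Lan, Ouyang and Zhang \cite{LOZ2023}.
Such a schedule needs about \(\log(1/\tau)\) stages to reach the curvature of \(\Phi_\tau\).

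Our main observation is that a much faster schedule is possible.
After a prox-linear step, the normalized proximal parameter can be almost squared, with only a summable relative loss in stationarity.
The reason is that the linearization error is quadratic in the step length and does not involve \(\tau\).

Let \(\Delta\) bound the initial gap, let \(\bar G\) be the explicit gradient bound in \eqref{eq:kappa}, and put \(\kappa=2+\bar G^2/(L\tau)\).
We prove the following results.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item
If \(f\) is bounded below, then \eqref{eq:goal} is reached with \(O(1+L\Delta\eps^{-2})+\log_2\log_2\kappa\) evaluations.
\item
For a fixed problem, the total number of three-term iterations is \(O(\eps^{-2}+\log(1/\tau))\).
Each uses one factorization of a diagonal-plus-low-rank matrix, as in \cite{Zhao2026}.
\item
With \(\tau=0\), the method comes within distance \(\delta\) of an \(\eps\)-Clarke-stationary point of \eqref{eq:minimax} after \(O(1+L\Delta\eps^{-2})+\log_2\log_2(2+\eps/(L\delta))\) evaluations.
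\item
The bounds in (i) and (iii) are optimal among randomized algorithms.
Both terms are needed on a single instance, and the coefficient one of the double logarithm is exact.
\item
The algorithm of \cite{Zhao2026} can take \(\Omega(1/\tau)\) iterations for \(m=n=2\) and \(\eps=1\).
Hence (i) and (ii) require a change of algorithm.
\end{enumerate}

Section~\ref{sec:prelim} eliminates the auxiliary variable, and Section~\ref{sec:model} proves the basic transfer inequality.
Section~\ref{sec:algorithm} gives the algorithm and its evaluation bounds.
Section~\ref{sec:inner} constructs the three-term inner solver and counts its iterations.
The lower bounds are in Section~\ref{sec:lower}.

\section{Composite form of the hyperbolic smoothing}
\label{sec:prelim}

Unmarked norms are Euclidean, and \(\Lambda\) is the unit simplex of \(\R^m\).
Write \(F=(f_1,\ldots,f_m)^T\), let \(F'\) be its Jacobian, and set
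\[
G(x)=\max_i\norm{\nabla f_i(x)},
\qquad
\ell_x(w)=F(x)+F'(x)(w-x).
\]
An \emph{evaluation} returns \(F(x)\) and \(F'(x)\) at one point.
Every iteration of the method in \cite{Zhao2026} uses one.
The Clarke subdifferential \(\partial_Cf(x)\) is the convex hull of the active gradients, and \(x\) is \emph{\(\eps\)-Clarke stationary} if \(\dist(0,\partial_Cf(x))\le\eps\).

\begin{assumption}[Smoothness and lower boundedness]
\label{ass:main}
We have \(m\ge2\), each \(\nabla f_i\) is \(L\)-Lipschitz for a known \(L>0\), and \(\inf f>-\infty\).
\end{assumption}

This is implied by the smoothness and compactness hypotheses of \cite[Theorem~7.3]{Zhao2026}.
(For \(m=1\), no nonempty sublevel set of \(\Phi_\tau\) is compact.)
It gives
\begin{equation}
\norm{F(w)-\ell_x(w)}_\infty\le\frac L2\norm{w-x}^2.
\label{eq:taylor}
\end{equation}

\begin{lemma}[Elimination of the auxiliary variable]
\label{lem:elim}
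Let \(\psi\) be either \([\,\cdot\,]_+\) or a \(C^2\) function with \(\psi''>0\), \(\psi'(-\infty)=0\) and \(\psi'(+\infty)=1\).
Then
\[
h[\psi](y):=\min_{t\in\R}\Big\{t+\sum_i\psi(y_i-t)\Big\}
\]
is finite and convex, its subgradients lie in \(\Lambda\), and it is \(1\)-Lipschitz for \(\norm\cdot_\infty\).
\end{lemma}

\begin{proof}
The limiting slopes in \(t\) are \(1-m<0\) and \(1\), so the minimum is attained.
Partial minimization preserves convexity.
The function is nondecreasing in each coordinate and increases by \(c\) when \(c\) is added to all coordinates.
Its subgradients are therefore nonnegative with sum one, which also gives the Lipschitz bound.
\end{proof}

Fix \(\tau\ge0\), with \(\phi_0=[\,\cdot\,]_+\), and put
\[
h=h[\phi_\tau],
\qquad
\Psi(x)=h(F(x))=\min_t\Phi_\tau(x,t).
\]
Since \(h[\phi_0](y)=\max_iy_i\) and \(\phi_0\le\phi_\tau\le\phi_0+\tau/2\), we have \(f\le\Psi\le f+m\tau/2\).
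Throughout, \(\Delta\) is any number with
\begin{equation}
\Delta\ge\Psi(x_0)-\inf\Psi.
\label{eq:Delta}
\end{equation}
One may take \(f(x_0)-\inf f+m\tau/2\), or the gap \(\Delta_\tau=\Phi_\tau(x_0,t_0)-\inf\Phi_\tau\) used in \cite{Zhao2026}.

The conjugate \(h^*\) is finite on \(\Lambda\), because \(h(y)\ge\max_iy_i\).
For \(\lambda\in\Lambda\), define the Fenchel gap
\[
\gamma(y,\lambda)=h(y)+h^*(\lambda)-\lambda^Ty\ge0.
\]
It vanishes exactly when \(\lambda\in\partial h(y)\), and it is \(2\)-Lipschitz in \(y\) for \(\norm\cdot_\infty\).
Our stationarity measure at scale \(\rho>0\) is
\begin{equation}
\boxed{
\cE_\rho(x)=\inf_{\lambda\in\Lambda}
\Big(\norm{F'(x)^T\lambda}^2+2\rho\,\gamma(F(x),\lambda)\Big)^{1/2}.
}
\label{eq:E}
\end{equation}

\begin{proposition}[Conversion to the Euclidean gradient]
\label{prop:convert}
For \(\tau,\rho>0\) and every \((x,t)\),
\[
\norm{\nabla\Phi_\tau(x,t)}
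\le
\Big(1+\frac{2G(x)^2}{\rho\tau}\Big)^{1/2}\cE_\rho(x)
+(1+G(x))\,|\partial_t\Phi_\tau(x,t)|.
\]
\end{proposition}

\begin{proof}
Let \(t(y)\) be the minimizer defining \(h(y)\), and put \(c_i=\phi_\tau''(y_i-t(y))\).
Implicit differentiation gives
\[
\nabla h(y)=\big(\phi_\tau'(y_i-t(y))\big)_i,
\qquad
\nabla^2h(y)=\diag(c)-\frac{cc^T}{\sum_ic_i}.
\]
With \(\omega=\sqrt{r^2+\tau^2}\), one has \(\phi_\tau''(r)/\phi_\tau'(r)=(\omega-r)/\omega^2\le2/\tau\).
Hence \(\sum_ic_i\le2/\tau\) and \(u^T\nabla^2h(y)u\le2\norm u_\infty^2/\tau\).
For \(e=\nabla h(y)-\lambda\), it follows that
\[
0\le\gamma(y+u,\lambda)\le\gamma(y,\lambda)+e^Tu+\norm u_\infty^2/\tau.
\]
The choice \(u=-\frac\tau2\norm e_1\operatorname{sign}(e)\) yields \(\norm e_1^2\le4\gamma(y,\lambda)/\tau\).
Thus \(\bar a=\nabla h(F(x))\) satisfies, for every \(\lambda\in\Lambda\),
\[
\norm{F'(x)^T\bar a}\le\norm{F'(x)^T\lambda}+G(x)\sqrt{4\gamma(F(x),\lambda)/\tau}.
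\]
By Cauchy--Schwarz and minimization over \(\lambda\), the left side is at most the first term of the claimed bound.

Finally, \(\nabla\Phi_\tau(x,t)=(F'(x)^Ta,\,1-\sum_ia_i)\) with \(a_i=\phi_\tau'(f_i(x)-t)\).
As in \cite[Lemma~2.3]{LWL2026}, monotonicity in \(t\) shows that all \(a_i-\bar a_i\) have the same sign.
So \(\norm{a-\bar a}_1=|1-\sum_ia_i|\), which gives the second term.
\end{proof}

\section{The linearized model and the transfer inequality}
\label{sec:model}

For a center \(x\) and \(\rho>0\), consider the strongly convex model
\begin{equation}
Q_{x,\rho}(w)=h(\ell_x(w))+\frac\rho2\norm{w-x}^2.
\label{eq:Q}
\end{equation}
By \eqref{eq:taylor} and Lemma~\ref{lem:elim}, \(\Psi\le Q_{x,L}\).
We call \(w\) an \emph{\(\eta\)-minimizer} if \(Q_{x,\rho}(w)\le\min Q_{x,\rho}+\eta\).

\begin{lemma}[Model duality]
\label{lem:dual}
Let \(\bar w\) minimize \(Q=Q_{x,\rho}\).
There is \(\bar\lambda\in\Lambda\) with \(F'(x)^T\bar\lambda=\rho(x-\bar w)\) and
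\begin{equation}
Q(w)-\min Q=\gamma(\ell_x(w),\bar\lambda)+\frac\rho2\norm{w-\bar w}^2
\qquad\text{for all }w.
\label{eq:gap-id}
\end{equation}
Moreover, \(\min Q=\Psi(x)-\cE_\rho(x)^2/(2\rho)\) and \(\rho\norm{\bar w-x}\le\cE_\rho(x)\).
\end{lemma}

\begin{proof}
Let \(V(\lambda)\) be the expression in parentheses in \eqref{eq:E}.
Completing the square gives, for all \(w\) and all \(\lambda\in\Lambda\),
\[
Q(w)=\gamma(\ell_x(w),\lambda)
+\frac\rho2\norm{w-x+\rho^{-1}F'(x)^T\lambda}^2
+\Psi(x)-\frac{V(\lambda)}{2\rho}.
\]
Optimality of \(\bar w\) provides \(\bar\lambda\in\partial h(\ell_x(\bar w))\) with \(F'(x)^T\bar\lambda=\rho(x-\bar w)\).
The first two terms are always nonnegative, and they vanish at \((\bar w,\bar\lambda)\).
Hence \(\bar\lambda\) minimizes \(V\), and all assertions follow.
\end{proof}

\begin{theorem}[Transfer between scales]
\label{thm:transfer}
Let \(\bar w\) minimize \(Q_{x,\rho}\), let \(x^+\) be an \(\eta\)-minimizer, and put \(r=\norm{x^+-x}\).
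Then
\begin{equation}
\rho r\le\cE_\rho(x)+\sqrt{2\rho\eta},
\label{eq:step}
\end{equation}
and, for every \(\rho^+>0\),
\begin{equation}
\boxed{
\cE_{\rho^+}(x^+)^2
\le
\big(\rho\norm{\bar w-x}+Lr\big)^2+2\rho^+(\eta+Lr^2).
}
\label{eq:transfer}
\end{equation}
\end{theorem}

\begin{proof}
Identity \eqref{eq:gap-id} gives \(\norm{x^+-\bar w}\le\sqrt{2\eta/\rho}\), which proves \eqref{eq:step}.
It also gives \(\gamma(\ell_x(x^+),\bar\lambda)\le\eta\), so \(\gamma(F(x^+),\bar\lambda)\le\eta+Lr^2\) by \eqref{eq:taylor}.
Since \(\bar\lambda\in\Lambda\), we have \(\norm{F'(x^+)^T\bar\lambda}\le\rho\norm{\bar w-x}+Lr\).
Insert \(\bar\lambda\) in \eqref{eq:E}.
\end{proof}

\begin{remark}[Admissible growth of the scale]
For an exact step, \(r\le\cE_\rho(x)/\rho\).
The last term of \eqref{eq:transfer} is then small relative to \(\cE_\rho(x)^2\) whenever \(\rho^+/L\) is small relative to \((\rho/L)^2\).
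No constant in this estimate depends on \(\tau\), \(m\) or \(G\).
\end{remark}

\section{Algorithm and evaluation complexity}
\label{sec:algorithm}

Given \(\eps>0\), set
\begin{equation}
\xi=\frac\eps{100},
\qquad
K_j=2^{2^j+j+2},
\qquad
\rho_j=LK_j,
\qquad
\eta_j=\frac{\xi^2}{LK_j^2}.
\label{eq:schedule}
\end{equation}
Thus \(K_0=8\) and \(K_{j+1}=2^{-j-1}K_j^2\ge4K_j\).
The following two quantities appear only in the analysis:
\begin{equation}
\bar G=G(x_0)+\frac{200L\Delta}\eps+\eps,
\qquad
\kappa=2+\frac{\bar G^2}{L\tau}\quad(\tau>0).
\label{eq:kappa}
\end{equation}

\noindent
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: Linearized hyperbolic models with doubly exponential damping.}
\begin{enumerate}[leftmargin=7mm,itemsep=1mm,topsep=1mm]
\item
\emph{Stage I.}
For \(k=0,1,\ldots\), evaluate at \(x_k\) and compute a \(\xi^2/(8L)\)-minimizer \(x_{k+1}\) of \(Q_{x_k,L}\).
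As soon as \(L\norm{x_{k+1}-x_k}\le2\xi\), set \(u_0=x_{k+1}\) and go to Stage II.
\item
\emph{Stage II.}
For \(j=0,1,\ldots\), evaluate at \(u_j\).
If \(\tau>0\) and \(\rho_j\tau\ge2G(u_j)^2\), go to Step 3.
Otherwise compute an \(\eta_j\)-minimizer \(u_{j+1}\) of \(Q_{u_j,\rho_j}\).
\item
Find \(t\) with \((1+G(u_j))|\partial_t\Phi_\tau(u_j,t)|\le\eps/4\) by scalar bisection, and return \((u_j,t)\).
\end{enumerate}
\end{minipage}}

\medskip
The model minimizations and the bisection use only stored data.
The results of this section hold for any model solver.

\begin{lemma}[Stage I]
\label{lem:stage1}
Under Assumption~\ref{ass:main}, Stage I ends at an index \(k_\star\le L\Delta/\xi^2\).
With \(r_k=\norm{x_{k+1}-x_k}\),
\[
\sum_{k<k_\star}Lr_k^2\le4\Delta,
\qquad
\norm{u_0-x_0}\le\sum_{k\le k_\star}r_k\le\frac{2\Delta}\xi+\frac{2\xi}L,
\qquad
\cE_{\rho_0}(u_0)\le10\xi.
\]
\end{lemma}

\begin{proof}
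If \(Lr_k>2\xi\), then \eqref{eq:step} gives \(\cE_L(x_k)\ge Lr_k-\xi/2\ge\frac34Lr_k\).
By majorization and Lemma~\ref{lem:dual},
\[
\Psi(x_{k+1})\le\Psi(x_k)-\frac9{32}Lr_k^2+\frac{\xi^2}{8L}
\le\Psi(x_k)-\frac14Lr_k^2.
\]
Summation bounds \(k_\star\) and \(\sum Lr_k^2\).
The length estimate follows from \(r_k\le Lr_k^2/(2\xi)\) for \(k<k_\star\).
At the last step, the exact minimizer satisfies \(L\norm{\bar w-x_{k_\star}}\le5\xi/2\).
So \eqref{eq:transfer} yields
\[
\cE_{8L}(u_0)^2\le(9\xi/2)^2+16(\xi^2/8+4\xi^2)<100\xi^2.
\qedhere
\]
\end{proof}

\begin{lemma}[Stage II]
\label{lem:stage2}
For all generated indices,
\begin{equation}
\boxed{
\cE_{\rho_j}(u_j)\le\frac\eps2,
\qquad
\sum_{i\ge j}\norm{u_{i+1}-u_i}\le\frac{70\xi}{LK_j}.
}
\label{eq:stage2}
\end{equation}
Moreover, \(G(x)\le\bar G\) at every point evaluated by Algorithm~1.
\end{lemma}

\begin{proof}
Put \(E_j=\max\{\cE_{\rho_j}(u_j),10\xi\}\), so that \(E_0=10\xi\).
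Since \(\sqrt{2\rho_j\eta_j}\le\xi/2\), inequality \eqref{eq:step} gives
\[
\norm{u_{j+1}-u_j}\le\frac{1.05E_j}{LK_j}.
\]
Using \eqref{eq:transfer}, Lemma~\ref{lem:dual} and \(K_j\ge2^{j+3}\), we obtain
\[
\cE_{\rho_{j+1}}(u_{j+1})^2
\le
\Big(1+\frac{1.05}{K_j}\Big)^2E_j^2
+2^{-j}\big(\xi^2+1.05^2E_j^2\big)
\le
\big(1+\tfrac32\,2^{-j}\big)E_j^2.
\]
The last bound also holds for \(E_{j+1}^2\).
Consequently \(E_j^2\le e^3E_0^2\le(50\xi)^2\).
The steps are therefore at most \(52.5\xi/(LK_j)\), and \(K_{j+1}\ge4K_j\) gives the tail estimate.

By this estimate and Lemma~\ref{lem:stage1}, every evaluated point satisfies \(L\norm{x-x_0}\le2L\Delta/\xi+11\xi\).
Finally, \(G(x)\le G(x_0)+L\norm{x-x_0}\).
\end{proof}

\begin{theorem}[Fixed-smoothing evaluation complexity]
\label{thm:main}
Under Assumption~\ref{ass:main}, for all \(\tau,\eps>0\), Algorithm~1 returns a point satisfying \(\norm{\nabla\Phi_\tau(x,t)}\le\eps\).
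The number of evaluations is at most
\begin{equation}
\boxed{
10^4\,\frac{L\Delta}{\eps^2}+\log_2\log_2\kappa+3.
}
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
If \(j\ge\log_2\log_2\kappa\), then \(K_j\ge4\kappa\), and hence \(\rho_j\tau\ge2\bar G^2\).
Stage II thus stops at some \(j_\star\le\lceil\log_2\log_2\kappa\rceil\).
There are \(k_\star+j_\star+2\) evaluations in all.
By Proposition~\ref{prop:convert} and \eqref{eq:stage2}, the gradient norm at the output is at most \(\sqrt2\,\eps/2+\eps/4<\eps\).
\end{proof}

\begin{theorem}[Clarke stationarity of the original problem]
\label{thm:clarke}
Under Assumption~\ref{ass:main} with \(\tau=0\), the sequence \(u_j\) converges to an \(\eps\)-Clarke-stationary point \(u_\infty\), and
\begin{equation}
\boxed{
\norm{u_j-u_\infty}\le\frac\eps L\,2^{-2^j}.
}
\label{eq:clarke-rate}
\end{equation}
In particular, a point within \(\delta>0\) of \(u_\infty\) is obtained with at most
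\(10^4L\Delta\eps^{-2}+\log_2\log_2(2+\eps/(L\delta))+3\) evaluations.
\end{theorem}

\begin{proof}
Convergence, the rate and the count follow from Lemmas~\ref{lem:stage1} and~\ref{lem:stage2}.
For \(\tau=0\), we have \(\gamma(F(x),\lambda)=f(x)-\lambda^TF(x)\).
Thus \eqref{eq:stage2} provides \(\lambda^j\in\Lambda\) with
\[
\norm{F'(u_j)^T\lambda^j}\le\eps,
\qquad
0\le f(u_j)-F(u_j)^T\lambda^j\le\eps^2/\rho_j.
\]
Any accumulation point \(\lambda\) of these vectors is supported on the indices active at \(u_\infty\), and it satisfies \(\norm{F'(u_\infty)^T\lambda}\le\eps\).
\end{proof}

\begin{remark}
The limit in Theorem~\ref{thm:clarke} need not be exactly stationary.
The tolerance \(\eps\) is what permits the rate \eqref{eq:clarke-rate} without a growth or independence condition.
This type of guarantee is called near-approximate stationarity \cite{TZS2021}.
It cannot be obtained efficiently for general Lipschitz functions \cite{KS2021}.
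\end{remark}

\section{Three-term inner solver and total iteration complexity}
\label{sec:inner}

\subsection{Direction and metric}

Fix \(\vartheta>1\), an Armijo constant \(c_1\in(0,1)\) and a backtracking factor \(\beta\in(0,1)\).
Put \(\Gamma=\vartheta^2/(\vartheta^2-1)\).
Unless stated otherwise, the implied constants in this section depend only on these parameters.

Let \(P\succ0\) be a metric, \(g\) the gradient, \(s\ne0\) the previous displacement and \(b\ne0\) any curvature response.
Write \(\norm s_P^2=s^TPs\), and set
\[
\chi=\frac{s^Tb}{\norm s_P\norm b_{P^{-1}}},
\qquad
\cD=(\vartheta+\chi)\norm s_P\norm b_{P^{-1}},
\qquad
\varpi^2=\frac{1-\chi^2}{(\vartheta+\chi)^2}.
\]
Zhao's direction is
\begin{equation}
d=-P^{-1}g+
\Big[\frac{g^TP^{-1}b}\cD-\mu\frac{g^Ts}{\norm s_P^2}\Big]s
-\frac{g^Ts}\cD P^{-1}b,
\qquad
0\le\mu\le\frac{\Gamma-1-\varpi^2}{\sqrt\Gamma+1},
\label{eq:direction}
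\end{equation}
with restart \(d=-P^{-1}g\).
For every \(P\succ0\), it satisfies
\begin{equation}
-g^Td\ge g^TP^{-1}g,
\qquad
d^TPd\le\Gamma\,g^TP^{-1}g
\label{eq:zhao}
\end{equation}
by \cite[Theorem~4.3 and Corollary~5.3]{Zhao2026}.
Indeed, \(P^{1/2}d=-MP^{-1/2}g\), where in a suitable orthonormal basis \(M\) is the identity apart from the block
\(\left(\begin{smallmatrix}1+\mu&-\varpi\\ \varpi&1\end{smallmatrix}\right)\).
The range of \(\mu\) ensures \(M^TM\preceq\Gamma I\).

To choose the metric, we put a barrier on the epigraph of \(\phi_\tau\) and minimize out the extra variable.
Cohen et al.\ \cite{Cohen2016} used this device for the geometric median.
For \(\sigma>0\), let
\begin{equation}
\psi_\sigma(r)=\min_{v>\sqrt{r^2+\tau^2}}
\Big\{\frac{r+v}2-\sigma\log(v^2-r^2-\tau^2)\Big\}.
\label{eq:psi}
\end{equation}
The minimizer is \(v=2\sigma+S\), where \(S=\sqrt{r^2+\tau^2+4\sigma^2}\), and
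\[
\psi_\sigma'(r)=\frac12\Big(1+\frac rv\Big),
\qquad
\psi_\sigma''(r)=\frac{vS-r^2}{2v^2S}>0.
\]
Thus Lemma~\ref{lem:elim} applies to \(\psi_\sigma\).
Fix a model \(Q=Q_{x,\rho}\).
For \(z=(w,t)\), write \(r_i(z)=\ell_x(w)_i-t\) and define
\begin{align*}
\Xi_\sigma(z)&=t+\sum_i\psi_\sigma(r_i(z))+\frac\rho2\norm{w-x}^2,\\
R_\sigma(w)&=\min_t\Xi_\sigma(w,t)=h[\psi_\sigma](\ell_x(w))+\frac\rho2\norm{w-x}^2.
\end{align*}
Both functions attain their minima.
With \(J=[F'(x),-\mathbf1]\), we use \eqref{eq:direction} with
\begin{equation}
\boxed{
g=\nabla\Xi_\sigma(z),
\qquad
P=\nabla^2\Xi_\sigma(z)=\rho\diag(I_n,0)+J^T\diag\big(\psi_\sigma''(r_i(z))\big)J\succ0.
}
\label{eq:metric}
\end{equation}
Put \(\nu=(g^TP^{-1}g/\sigma)^{1/2}\), and call \(z\) \emph{\(\sigma\)-centered} if \(\nu\le1/4\).

\medskip
\noindent
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 2: \(\Path(x,\rho;w,\sigma_0,\sigma_1)\), for \(\sigma_0\ge\sigma_1>0\).}
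\begin{enumerate}[leftmargin=7mm,itemsep=1mm,topsep=1mm]
\item
Set \(\sigma=\sigma_0\).
By scalar bisection, find \(t\) with \(\Xi_\sigma(w,t)\le R_\sigma(w)+\sigma\), and put \(z=(w,t)\).
\item
While \(z\) is not \(\sigma\)-centered, compute \(d\) from \eqref{eq:direction} and \eqref{eq:metric}, restarting if \(s\) or \(b\) is zero or unavailable.
Replace \(z\) by \(z+\alpha d\) for the first \(\alpha\in\{1,\beta,\beta^2,\ldots\}\) with
\(\Xi_\sigma(z+\alpha d)\le\Xi_\sigma(z)+c_1\alpha g^Td\).
\item
If \(\sigma=\sigma_1\), return the \(w\)-part of \(z\).
Otherwise replace \(\sigma\) by \(\max\{\sigma_1,\sigma/(1+\frac1{8\sqrt m})\}\) and go to Step 2.
\end{enumerate}
\end{minipage}}

\medskip
An \emph{iteration} is a centering test together with the step that follows it, if any.
It needs one factorization of \(P\).
The scalar bisections need no evaluation or factorization, and are not counted as iterations.

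\subsection{Path following}

We use the following standard facts \cite[Chapter~4]{Nesterov2004}.
Let \(\varphi\) be a closed standard self-concordant function with positive definite Hessian.
Then
\begin{equation}
a-\log(1+a)\le\varphi(z+d)-\varphi(z)-\nabla\varphi(z)^Td\le a^2,
\qquad a=\norm d_{\nabla^2\varphi(z)},
\label{eq:sc}
\end{equation}
where the upper bound requires \(a\le1/2\).
If the Newton decrement \(\nu=\norm{\nabla\varphi(z)}_{\nabla^2\varphi(z)^{-1}}\) is at most \(1/2\), then \(\varphi(z)-\min\varphi\le\nu^2\).
Next, consider \(Z=(z,v)\) in the domain \(v_i>\sqrt{r_i(z)^2+\tau^2}\), and the sum of Lorentz-cone barriers
\[
\cB(Z)=-\sum_i\log(v_i^2-r_i(z)^2-\tau^2).
\]
It is standard self-concordant.
For all directions \(D\) and all \(Y\) in the domain,
\begin{equation}
(\nabla\cB(Z)^TD)^2\le2m\,D^T\nabla^2\cB(Z)D,
\qquad
\nabla\cB(Z)^T(Y-Z)\le2m.
\label{eq:barrier}
\end{equation}

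\begin{lemma}[Centered points]
\label{lem:center}
The function \(\Xi_\sigma/\sigma\) is standard self-concordant.
If \(z=(w,t)\) is \(\sigma\)-centered, then:
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=0mm]
\item \(\Xi_\sigma(z)-\min\Xi_\sigma\le\sigma/16\);
\item \(w\) is a \(4m\sigma\)-minimizer of \(Q\);
\item \(\Xi_{\sigma'}(z)-\min\Xi_{\sigma'}\le\sigma'/4\) whenever \(\sigma'=\sigma/(1+\theta)\) and \(0\le\theta\le1/(8\sqrt m)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(p(r,v)\) be the expression minimized in \eqref{eq:psi}, and put \(e=(1,v'(r))\).
Along the minimizer, \(p_v=0\) and \(D^2p[e,(0,1)]=0\).
Hence \(\psi_\sigma''=D^2p[e,e]\) and \(\psi_\sigma'''=D^3p[e,e,e]\).
So \(\psi_\sigma/\sigma\) inherits self-concordance from \(p/\sigma\).
This proves the first claim and (a).

Define
\[
q(Z)=t+\frac12\sum_i(r_i(z)+v_i)+\frac\rho2\norm{w-x}^2,
\qquad
\varphi_\sigma=q/\sigma+\cB.
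\]
On the domain of \(\cB\), we have \(q(Z)\ge Q(w)\), \(\inf q=\min Q\) and \(\min_v\varphi_\sigma=\Xi_\sigma/\sigma\).
Extend \(z\) to \(Z\) by the minimizing \(v\).
There the \(v\)-gradient of \(\varphi_\sigma\) is zero, and the Schur complement of its Hessian is \(P/\sigma\).
Its Newton decrement at \(Z\) is therefore \(\nu\le1/4\).

Let \(Z^*\) minimize \(\varphi_\sigma\).
Since \(\nabla q(Z^*)=-\sigma\nabla\cB(Z^*)\), convexity and \eqref{eq:barrier} give \(q(Z^*)-\inf q\le2m\sigma\).
By (a) and the lower bound in \eqref{eq:sc}, \(\norm{Z-Z^*}_{\nabla^2\varphi_\sigma(Z^*)}\le1\).
Thus
\[
\cB(Z^*)-\cB(Z)\le\nabla\cB(Z^*)^T(Z^*-Z)\le\sqrt{2m}.
\]
It follows that \(q(Z)-\inf q\le(2m+\sqrt{2m}+1/16)\sigma\le4m\sigma\), which is (b).

For (c), note that \(\varphi_{\sigma'}=(1+\theta)\varphi_\sigma-\theta\cB\) and \(\nabla^2\varphi_{\sigma'}\succeq\nabla^2\varphi_\sigma\succeq\nabla^2\cB\).
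The decrement of \(\varphi_{\sigma'}\) at \(Z\) is thus at most \((1+\theta)/4+\theta\sqrt{2m}<1/2\).
Hence \(\Xi_{\sigma'}(z)/\sigma'\le\varphi_{\sigma'}(Z)\le\min\varphi_{\sigma'}+1/4\).
\end{proof}

\begin{proposition}[Cost of one call]
\label{prop:path}
Let \(D=R_{\sigma_0}(w)-\min R_{\sigma_0}\) at the input \(w\).
The numbers of iterations and of Armijo trials in Algorithm~2 are
\[
O\Big(1+\frac D{\sigma_0}+\sqrt m\log\frac{\sigma_0}{\sigma_1}\Big).
\]
If \(w=x\), then \(D\le G(x)^2/(2\rho)\).
\end{proposition}

\begin{proof}
Suppose \(\nu>1/4\), and put \(\bar\alpha=(1-c_1)/(4\Gamma\nu)<(1-c_1)/\Gamma\).
For \(\alpha\le\bar\alpha\), \eqref{eq:zhao} gives \(\norm{\alpha d}_{P/\sigma}\le1/4\).
By \eqref{eq:sc} and \eqref{eq:zhao},
\[
\Xi_\sigma(z+\alpha d)-\Xi_\sigma(z)
\le\alpha g^Td+\alpha^2d^TPd
\le\alpha(1-\alpha\Gamma)g^Td
\le c_1\alpha g^Td.
\]
The accepted step is therefore at least \(\beta\bar\alpha\), and it lowers \(\Xi_\sigma\) by at least \(c_1(1-c_1)\beta\sigma\nu/(4\Gamma)\).
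It takes \(O(1+\log(4\nu))=O(\nu)\) trials.
So a pass through Step 2 with initial gap \(D'\) costs \(O(1+D'/\sigma)\).

The first pass has \(D'\le D+\sigma_0\).
There are \(O(1+\sqrt m\log(\sigma_0/\sigma_1))\) further passes, each with \(D'\le\sigma/4\) by Lemma~\ref{lem:center}(c).
For the last claim, Lemma~\ref{lem:elim} gives
\(R_\sigma(w')\ge R_\sigma(x)-G(x)\norm{w'-x}+\frac\rho2\norm{w'-x}^2\) for all \(w'\).
\end{proof}

\subsection{Warm starts and the total count}

Solving each Stage I model from scratch would multiply \(\eps^{-2}\) by \(\log(1/\eps)\).
To avoid this, we carry over a point centered at the fixed level \(\bar\sigma=\xi^2/L\).
Put \(\sigma_c(x,\rho)=(G(x)^2+\xi^2)/\rho\), and implement Algorithm~1 by
\begin{equation}
\begin{aligned}
\widehat w_0&=\Path\big(x_0,L;\,x_0,\sigma_c(x_0,L),\bar\sigma\big),\\
\widehat w_k&=\Path\big(x_k,L;\,\widehat w_{k-1},\bar\sigma,\bar\sigma\big)\qquad(k\ge1),\\
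x_{k+1}&=\Path\big(x_k,L;\,\widehat w_k,\bar\sigma,\bar\sigma/(32m)\big),\\
u_{j+1}&=\Path\big(u_j,\rho_j;\,u_j,\sigma_c(u_j,\rho_j),\eta_j/(4m)\big).
\end{aligned}
\label{eq:calls}
\end{equation}
Lemma~\ref{lem:center}(b) shows that the required accuracies are met.

\begin{lemma}[Warm-start gap]
\label{lem:warm}
For \(k<k_\star\), let \(R\) and \(R^+\) be the functions \(R_{\bar\sigma}\) with \(\rho=L\) and centers \(x_k\) and \(x_{k+1}\), respectively.
Then
\[
R^+(\widehat w_k)-\min R^+\le\bar\sigma+12\sqrt m\,L\norm{x_{k+1}-x_k}^2.
\]
\end{lemma}

\begin{proof}
Write \(r=\norm{x_{k+1}-x_k}\).
At any \(w\), the two linearizations differ in \(\norm\cdot_\infty\) by at most \(\frac L2r^2+Lr\norm{w-x_{k+1}}\).
The two proximal terms differ by at most the same amount.
Hence
\[
|R^+(w)-R(w)|\le Lr^2+2Lr\norm{w-x_{k+1}}.
\]
Let \(w^*\) minimize \(R\), and let \(\bar w\) minimize \(Q_{x_k,L}\).
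Both \(w^*\) and \(\widehat w_k\) come from \(\bar\sigma\)-centered points.
By Lemma~\ref{lem:center}(b) and strong convexity, they lie within \(\sqrt{8m}\,\xi/L\) of \(\bar w\).
As \(\norm{x_{k+1}-\bar w}\le\xi/(2L)\), both lie within \(a=4\sqrt m\,\xi/L\) of \(x_{k+1}\).
Consequently, with \(s=\norm{w-w^*}\),
\begin{align*}
R^+(\widehat w_k)&\le R(w^*)+\bar\sigma/16+Lr^2+2Lra,\\
R^+(w)&\ge R(w^*)+\tfrac L2s^2-Lr^2-2Lr(a+s)\ge R(w^*)-3Lr^2-2Lra.
\end{align*}
Subtract, and use \(a\le2\sqrt m\,r\), which holds because \(Lr>2\xi\).
\end{proof}

\begin{theorem}[Total three-term iteration complexity]
\label{thm:iterations}
Let Assumption~\ref{ass:main} hold and let \(\tau,\eps>0\).
For any curvature responses \(b\) and any admissible \(\mu\), Algorithm~1 implemented by \eqref{eq:calls} uses
\begin{equation}
\boxed{
O\left(\sqrt m\left[
\frac{L\Delta}{\eps^2}\log m+\log\kappa
+(1+\log_2\log_2\kappa)\log\frac{m\bar G}\eps
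\right]\right)
}
\label{eq:iterations}
\end{equation}
iterations and Armijo trials in total.
For a fixed problem and starting point, this is \(O(\eps^{-2}+\log(1/\tau))\), uniformly in \(\eps,\tau\in(0,1]\).
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:path} to each line of \eqref{eq:calls}.
The first line costs \(O(\sqrt m\log(m\bar G/\eps))\).
By Lemmas~\ref{lem:warm} and~\ref{lem:stage1}, all calls in the second line together cost
\[
O\big(k_\star+\sqrt m\,\Delta/\bar\sigma\big)=O(\sqrt m\,L\Delta/\eps^2).
\]
The third line is executed \(k_\star+1\) times, at cost \(O(\sqrt m\log m)\) each.
In the fourth line, the ratio of the two levels is at most \(4mK_j(1+\bar G^2/\xi^2)\), so the \(j\)-th call costs \(O(\sqrt m\,[2^j+\log(m\bar G/\eps)])\).
Summing over \(j<j_\star\) and using \(2^{j_\star}\le2\log_2\kappa\) proves \eqref{eq:iterations}.

For the last assertion, take \(\Delta=f(x_0)-\inf f+m/2\).
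Then \(\bar G=O(1/\eps)\) and \(\log\kappa=O(\log(2/\eps)+\log(1/\tau))\).
The product in \eqref{eq:iterations} is at most the sum of the squares of its factors, which is \(O(\log\kappa+\log^2(2/\eps))\).
\end{proof}

\begin{remark}
For \(\tau=\eps^2\), the iteration bound of \cite{Zhao2026} is \(O(\eps^{-4})\), whereas \eqref{eq:iterations} is \(O(\eps^{-2})\).
The gain comes from the models, the metric and the damping schedule.
The analysis permits every direction \eqref{eq:direction}, but does not show that the two history terms improve on the restart direction.
\end{remark}

\section{Lower complexity bounds}
\label{sec:lower}

\subsection{Arbitrary randomized algorithms}

Let \(\mathcal F\) be the class of instances with \(m\) components, in any dimension, that satisfy Assumption~\ref{ass:main} and \eqref{eq:Delta} with \(x_0=0\) and \(G(0)\le2\sqrt{L\Delta}\).
Put \(A=L\Delta/\eps^2\).
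We consider two tasks.
\begin{itemize}[leftmargin=10mm,itemsep=0mm]
\item[(S)] For \(\tau>0\) and \(\eps\le1/4\), output a point satisfying \eqref{eq:goal}. Set \(\zeta=mL\tau/\eps^2\).
\item[(C)] For \(\tau=0\), output a point within \(\delta\) of an \(\eps\)-Clarke-stationary point. Set \(\zeta=L\delta/\eps\).
\end{itemize}
The output need not have been evaluated.

We use the following case of the theorem of Carmon, Duchi, Hinder and Sidford \cite[Theorem~2]{CDHS2020}.
There is an absolute \(c_0>0\) such that, for all large \(A\) and every randomized algorithm using values and gradients, some function \(U\) on a Euclidean space has these properties:
\begin{itemize}[leftmargin=10mm,itemsep=0mm]
\item \(\nabla U\) is \(\frac12\)-Lipschitz and \(U(0)-\inf U\le A/2\);
\item with probability at least \(1/2\), the first \(T=\lfloor c_0A\rfloor\) queries all satisfy \(\norm{\nabla U}\ge4\).
\end{itemize}
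We hide a scalar root-finding problem in the region where \(\nabla U\) is small.
Its nested construction follows the same principle as the doubly logarithmic lower bounds for Newton-type methods \cite{NY1983,ASS2019}.
The cutoff uses the sup-convolution idea of Lasry and Lions \cite{LL1986}.

\begin{theorem}[Additive lower bound]
\label{thm:lower}
There are absolute constants \(c,C>0\) with the following property.
Suppose \(m\ge2\), \(A\ge C\) and \(\zeta\le1/C\).
If a randomized algorithm uses at most \(N\) evaluations and solves (S), or (C), with probability at least \(2/3\) on each instance of \(\mathcal F\), then
\begin{equation}
\boxed{
N\ge c\,\frac{L\Delta}{\eps^2}+\log_2\log_2\frac1\zeta.
}
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
Measure lengths in units of \(\eps/L\) and function values in units of \(\eps^2/L\).
Then \(L=1\) and \(\Delta=A\), with \(\tau=\zeta/m\) in (S) and \(\delta=\zeta\) in (C).
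At a solution of (S), the weights \(a_i=\phi_\tau'(f_i-t)\) satisfy
\begin{equation}
a\ge0,
\qquad
\Big|1-\sum_ia_i\Big|\le\frac14,
\qquad
\Big\lVert\sum_ia_i\nabla f_i\Big\rVert\le1.
\label{eq:weights}
\end{equation}
At the approximately stationary point in (C), the same holds for some \(a\in\Lambda\) supported on the active set.

\emph{Step 1: the smooth part.}
By adding one evaluation, assume that the algorithm first queries the origin.
Use variables \((x,y)\) with \(y\in\R\), and let \((e_1,\ldots,e_m)=(1,-1,0,\ldots,0)\).
Running the algorithm on the components \(U(x)+4e_iy\) defines an algorithm that queries \(U\); we pad it with dummy queries as needed.
Choose \(U\) by the cited theorem, and put \(\Omega=\{x:\norm{\nabla U(x)}\ge4\}\).
With probability at least \(1/2\), the first \(T\) queries have \(x\in\Omega\).
In particular \(0\in\Omega\).

\emph{Step 2: a cutoff.}
Define
\[
u(x)=\sup_w\{\dist(w,\Omega)^2-2\norm{x-w}^2\}.
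\]
Taking \(w=x\), and using the triangle inequality, gives \(\dist(x,\Omega)^2\le u(x)\le2\dist(x,\Omega)^2\).
The function \(p(w)=\norm w^2-\dist(w,\Omega)^2\) is a supremum of affine functions, and
\[
u(x)=2\norm x^2-\min_w\{p(w)+\norm{w-2x}^2\}.
\]
Write the minimizer as \(\pi(2x)\), where \(\pi\) is a proximal map.
Then \(\nabla u(x)=2(2\pi-I)(2x)\).
Since \(2\pi-I\) is nonexpansive, \(\nabla u\) is \(4\)-Lipschitz.
As \(u\ge0\), it follows that \(\norm{\nabla u}^2\le8u\).

Fix a \(C^2\) function \(\varsigma:\R\to[0,1]\) equal to \(1\) on \([-\frac12,\frac12]\) and to \(0\) outside \((-1,1)\).
Let \(B\ge1\) bound its first two derivatives, and put \(W=1-\varsigma\circ u\).
Then \(W=0\) near \(\Omega\), and \(W=1\) where \(\dist(x,\Omega)\ge1\).
Also \(\norm{\nabla W}\le3B\), and \(\nabla W\) is \(12B\)-Lipschitz.

\emph{Step 3: a random root.}
Put \(\theta=1/(40B)\), \(y_0=0\) and \(l_0=1\).
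Given \(I_j=(y_j-l_j,y_j+l_j)\), set
\[
s_j=\frac{\theta\,2^{-j}l_j^2}{8B},
\qquad
M_j=2^{j+4},
\qquad
l_{j+1}=\frac{s_j}{M_j}.
\]
Split \([y_j-s_j,y_j+s_j]\) into \(M_j\) equal intervals.
Let \(I_{j+1}\), with midpoint \(y_{j+1}\), be the interior of one of them, chosen uniformly and independently of everything else.
It lies in the middle half of \(I_j\).
Since \(\log_2(1/l_{j+1})=2\log_2(1/l_j)+2j+O(1)\), there is an absolute \(C_1\) with
\begin{equation}
\log_2(1/l_j)\le C_12^j.
\label{eq:lengths}
\end{equation}
Let \(y^*=\lim y_j\) and
\[
b(y)=\sum_{j\ge0}4(y_{j+1}-y_j)\,\varsigma\Big(\frac{y-y_j}{l_j}\Big).
\]
The \(j\)-th term and its first two derivatives are bounded by \(\theta2^{-j-1}\).
Hence \(b\in C^2\) and \(|b|,|b'|,|b''|\le\theta\).
Every bump equals one at \(y^*\), so \(b(y^*)=4y^*\).
The hard instance is
\[
f_i(x,y)=U(x)+e_iH(x,y),
\qquad
H(x,y)=4y-W(x)b(y).
\]
The gradient of \(H\) has Lipschitz constant at most \(19B\theta<1/2\).
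Moreover \(\norm{\nabla_xH}\le1/2\) and \(\partial_yH\ge3\).
Since \(f=U+|H|\) and \(H(0,0)=0\), the initial gap of \(\Psi\) is at most \(A/2+\zeta/2\le A\).
Also \(G(0)\le\sqrt{A/2}+4\le2\sqrt A\).
Thus every realization belongs to \(\mathcal F\).

\emph{Step 4: success locates the root.}
Suppose \eqref{eq:weights} holds at \((x,y)\).
The \(y\)-component gives \(|a_1-a_2|\le1/3\).
The \(x\)-component then gives \(\norm{\nabla U(x)}<2\), so \(\dist(x,\Omega)\ge4\) and \(W(x)=1\).
Consequently \(|H(x,y)|\ge3|y-y^*|\).

In (C), \(H\ne0\) would force \(|a_1-a_2|=1\), so \(y=y^*\).
In (S), we claim that \(|H|<2\sqrt m\,\tau\).
If not, assume by symmetry that \(H\ge2\sqrt m\,\tau\).
For \(r\ge\sqrt m\,\tau\),
\[
\phi_\tau'(-r)=1-\phi_\tau'(r)\le\frac{\tau^2}{4r^2}\le\frac1{4m}.
\]
If \(f_1-t\ge\sqrt m\,\tau\), then \(a_1\ge7/8\) and \(a_2\le3/8\).
Otherwise \(f_i-t\le-\sqrt m\,\tau\) and \(a_i\le1/(4m)\) for all \(i\ge2\), while \(\sum_ia_i\ge3/4\).
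Both cases give \(a_1-a_2\ge1/2\), a contradiction.
For either task, the \(y\)-coordinate of a successful output is therefore within \(\zeta\) of \(y^*\).

\emph{Step 5: information gained per query.}
By \eqref{eq:lengths}, there is an integer \(K\ge0\) with \(l_{K+1}>\zeta\) and \(K\ge\log_2\log_2(1/\zeta)-O(1)\).
Suppose \(N+1\le T+K\), and pad the run to \(T+K\) queries.
Fix a random seed in the event of Step 1.
As \(W\) vanishes near \(\Omega\), the first \(T\) queries and answers agree with those in Step 1 and do not depend on \(b\).

Let \(\widehat y_i\) be the \(y\)-coordinate of query \(T+i\).
If \(\widehat y_i\notin I_i\), all terms of \(b\) with index at least \(i\) vanish there, together with their derivatives.
The answer then depends only on the query and on \(y_1,\ldots,y_i\).
As long as all earlier queries have missed their intervals, \(\widehat y_i\) is thus determined by \(y_1,\ldots,y_{i-1}\), and it lies in \(I_i\) with conditional probability at most \(1/M_{i-1}\).

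If all \(K\) queries miss, the output is determined by \(y_1,\ldots,y_K\).
The \(\zeta\)-neighborhood of its \(y\)-coordinate meets the closures of at most two candidates for \(I_{K+1}\).
For this seed, the success probability is therefore at most
\[
\sum_{j<K}\frac1{M_j}+\frac2{M_K}=\frac18.
\]
Averaging over seeds, the failure probability is at least \(7/16>1/3\), and the same is true for some fixed \(b\).
Hence \(N\ge T+K\).
For large \(C\), the additive constant is absorbed by \(T\), which proves \eqref{eq:lower}.
\end{proof}

\begin{corollary}[Optimal evaluation complexity]
\label{cor:tight}
Fix \(m\ge2\).
In the range of Theorem~\ref{thm:lower}, the deterministic and randomized evaluation complexities of (S) and (C) on \(\mathcal F\) are all
\[
\boxed{
\log_2\log_2\frac1\zeta+\Theta\Big(\frac{L\Delta}{\eps^2}\Big).
}
\]
\end{corollary}

\begin{proof}
On \(\mathcal F\), we have \(\bar G/\eps\le203A\).
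In (S) this gives \(\kappa\le2+m(203A)^2/\zeta\), and so
\(\log_2\log_2\kappa\le\log_2\log_2(1/\zeta)+O(\log\log(mA))\).
Combine Theorems~\ref{thm:main}, \ref{thm:clarke} and~\ref{thm:lower}.
\end{proof}

\subsection{The hyperbolic-majorization method}

The algorithm of \cite{Zhao2026} applies \eqref{eq:direction} directly to \(\Phi_\tau\), with Armijo backtracking from \(\alpha=1\).
Its metric at \(z=(x,t)\) is
\[
P=\delta_0I+\bar L\diag(I_n,0)+\tfrac12J^T\diag(\omega_i^{-1})J,
\qquad
\omega_i=\sqrt{(f_i(x)-t)^2+\tau^2}.
\]
Here \(\delta_0>0\), and \(\bar L\) is the sum of the Lipschitz constants \(L_i\) of the component gradients.
We build a slow instance by Hermite interpolation, in the manner of \cite{CGT2010}.

\begin{proposition}[Necessity of the factor \(1/\tau\)]
\label{prop:slow}
Fix the parameters of that algorithm.
Fix also a deterministic rule that selects \(b\) and an admissible \(\mu\) from the iterates so far and the component values and gradients at them, such as the secant rule.
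There are \(c,C>0\) such that, for every sufficiently small \(\tau>0\), some instance with \(m=n=2\), \(L_1=L_2=1\), \(G(x_0)\le3\), \(\Delta_\tau\le C\) and compact sublevel sets satisfies
\[
\norm{\nabla\Phi_\tau(z_k)}\ge3/2
\qquad\text{for all }k\le c/\tau.
\]
\end{proposition}

\begin{proof}
Put \(a=1/(4\delta_0+4)\).
Choose \(M\ge5\) so large that \(\theta:=\sqrt{2\Gamma}/M\le\min\{a^2/6,\,2a(1-c_1)\}\), and let \(\eta=M\sqrt\tau\le1\).
For scalar variables \(x,y\), take
\[
f_i(x,y)=p_i(x)+i\big(y+\tfrac14[|y|-1]_+^2\big),
\qquad i=1,2.
\]
Start at \(z_0=0\), with \(p_i(0)=0\) and \(p_i'(0)=-\eta\).
We construct \(p_i\) from left to right so that, for \(k\le\lfloor\eta^{-2}\rfloor\), the iterate \(z_k=(x_k,y_k,t_k)\) has \(f_i=t_k\) and \(\nabla f_i=(-\eta,i)\).

At such an iterate \(g=(-\eta,3/2,0)\).
For any \(d\in\R^3\), put \(v_i=-\eta d_1+id_2-d_3\).
Then \(d_2=v_2-v_1\) and
\begin{align*}
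g^Td&=-\eta d_1+\tfrac32(v_2-v_1)=d_3+\tfrac12(v_1+v_2),\\
d^TPd&=(\delta_0+2)(d_1^2+d_2^2)+\delta_0d_3^2+\frac{v_1^2+v_2^2}{2\tau}.
\end{align*}
Recall that \(g^TP^{-1}g=\sup_{d\ne0}(g^Td)^2/d^TPd\).
The test vector \((1,0,-\eta)\) and Cauchy--Schwarz give
\[
2a\eta^2\le g^TP^{-1}g\le\eta^2/2+9\tau\le\eta^2.
\]
For the direction chosen by the algorithm, \eqref{eq:zhao} now implies
\[
|v_i|\le\theta\eta^2,
\qquad
a\eta\le d_1\le\sqrt\Gamma\,\eta,
\qquad
d_3\le g^Td+\theta\eta^2\le c_1g^Td.
\]
For \(0\le s\le1\), define
\[
p_i(x_k+sd_1)=p_i(x_k)-\eta sd_1-v_i(3s^2-2s^3).
\]
This piece has slope \(-\eta\) at both ends, and \(|p_i''|\le6\theta/a^2\le1\).
Since \(|d_2|\le2\theta\eta^2\), the coordinate \(y\) stays in \([-1,1]\) for \(\lfloor\eta^{-2}\rfloor\) steps.
Both residuals therefore vanish at \(z_k+d\).
Hence \(\Phi_\tau(z_k+d)-\Phi_\tau(z_k)=d_3\), the unit step is accepted, and the induction continues.

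On the constructed interval, \(|p_i|\le\sqrt\Gamma+1\).
Extend \(p_i\) to both sides as a \(C^1\) function with \(p_i''=1\).
The components are then coercive, have \(1\)-Lipschitz gradients, and are bounded below uniformly in \(\tau\).
Since \(\Phi_\tau\ge\max\{f,\,t,\,f_1+f_2-t\}\) and \(\Phi_\tau(z_0)=\tau\), the sublevel sets are compact and \(\Delta_\tau\le C\).
Take \(c=M^{-2}\).
\end{proof}

\section{Conclusion}

For nonconvex finite minimax problems, the smoothing parameter contributes only the additive term \(\log_2\log_2(1/\tau)\) to the optimal evaluation complexity.
The upper bound rests on transferring approximate stationarity from one proximal scale to almost its square.
Implemented with preconditioned three-term directions, the method lowers the iteration bound of \cite{Zhao2026} from \(O(\tau^{-1}\eps^{-2})\) to \(O(\eps^{-2}+\log(1/\tau))\) under weaker hypotheses.
Our optimality claims concern evaluations; whether fewer factorizations suffice is left open.
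The analysis assumes exact arithmetic, the numerical constants have not been optimized, and no computational claims are made.

\end{document}
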